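# Decaying Local Steps Are Minimax Optimal, and Can Be Necessary, in Cold-Start Strongly Convex Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device Federated Learning (FL), each round samples $N$ clients who take $K_r$ local gradient steps. Mills, Hu and Min proposed decaying $K_r$ to save wall-clock time, on the evidence of experiments and an upper bound for FedAvg. This leaves open whether a better algorithm with fixed $K$ would do equally well. We show that in general it would not. We consider smooth, strongly convex clients with large condition number $\kappa$, heterogeneity $\Gamma$ and exact gradients. The population size and dimension are unrestricted, training starts far from the optimum, and the target error is below a small multiple of $\kappa\Gamma$. We determine the minimax runtime over all randomised first-order algorithms and all schedules, up to absolute constants. One long round followed by single-step rounds attains it. We also determine the minimax runtime of predetermined constant or non-decreasing schedules, up to a factor $\ln\kappa$. At intermediate accuracy they are slower by a factor of order at least $\kappa^{1/4}/\sqrt{N(1+\tau/\beta)}$, where $\tau/\beta$ is the ratio of communication time to gradient time. The same lower bound holds for the proposed decay $K_r\propto r^{-1/3}$.

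**Index Terms:** Federated Learning, Local Steps, Minimax Complexity, Computational Efficiency.

## 1 Introduction

Federated Learning (FL) trains a shared model on data that remains on client devices. In Federated Averaging (FedAvg) [1], the server samples a few clients, lets each take $K$ gradient steps, and averages the results. Communication and local computation are both slow, so the choice of $K$ has a direct effect on training time.

Mills, Hu and Min [2] proposed decaying $K$ instead of the learning rate. They minimised a convergence bound under a runtime model, obtained schedules such as $K_r\propto r^{-1/3}$, and observed large computational savings. An upper bound for one algorithm cannot show that decay is needed, however. Momentum, drift correction or a better learning-rate schedule might make a fixed $K$ just as fast.

There is a good reason to expect this. Let $\tau$ be the communication time of a round and $\beta$ the time of a local step. If the same clients take part in every round and keep their state, any round can be split or padded into rounds of $\lceil\tau/\beta\rceil$ steps. This at most triples the runtime.

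That argument fails when clients are resampled, and we prove that its conclusion fails too. Acceleration achieved on one client cannot be handed to the next, so approaching the optimum favours long rounds. Once near the optimum, an algorithm must see many clients, which favours short rounds. The second task cannot be started before the first is well advanced. For smooth, strongly convex clients with exact gradients and a cold start (Assumptions 1–4), our contributions are as follows:

- We show that the early progress of any algorithm is limited, up to a logarithm, by $\sum_r K_r^2$ as well as by $\sum_r K_r$ (Theorem 1).
- We give a necessary and a sufficient condition for a predetermined schedule to reach a target error. Both depend on the order of the rounds, and for bounded $N$ they agree up to a logarithmic factor (Theorem 2).
- We determine the minimax runtime over all schedules, and over non-decreasing schedules up to a logarithm. The two can differ polynomially when $N(1+\tau/\beta)\ll\sqrt\kappa$ (Theorem 3).
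- We show that the decay $r^{-\alpha}$ obeys the same lower bound as a fixed $K$ for $\alpha<1/2$, and is optimal for $\alpha>1$ (Corollary 3.1).

Section 2 reviews earlier work, Section 3 gives the model and main results, Section 4 compares specific schedules, and Section 5 concludes. Appendix A contains the proofs.

## 2 Related Work

We review analyses of FedAvg, the algorithms on which our upper bounds build, and lower bounds for distributed training.

### 2.1 Analysis of FedAvg

Li *et al.* [3] analysed FedAvg using the heterogeneity measure $\Gamma$ adopted here and in [2]. Wang and Joshi [4] obtained a decreasing communication period by minimising an error bound for identically distributed data. Glasgow *et al.* [5] and Patel *et al.* [6] proved lower bounds for FedAvg with fixed $K$. The necessity of decay does not follow from these results, as it requires a lower bound for every algorithm under a runtime budget.

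### 2.2 Novel FL Algorithms

FedChain, by Hou *et al.* [7], is the closest algorithmic work. It runs a local-update method and then a minibatch method, and its experiments include a first phase of a single round. Its analysis counts rounds under uniformly bounded gradient dissimilarity, with a large number of oracle calls in every round. Our Algorithm 1 has the same two-phase design.

Its components are also known. The local solver is a form of Nesterov's method [8]. The guarantee for the second phase is due to Woodworth and Srebro [9], and we reprove it by linear coupling [10] to allow a small bias. Our fixed-$K$ upper bound applies it to Moreau envelopes, as Novoselov *et al.* [11] do in a different model. The main novelty of this paper is in the lower bounds.

### 2.3 Lower Bounds for Distributed Training

Arjevani and Shamir [12] bounded the number of rounds by dividing a chain-structured quadratic between two machines. Woodworth *et al.* [13], Patel *et al.* [6] and Novoselov *et al.* [11] established minimax rates for rounds of equal length. Woodworth and Srebro [9] proved sample-complexity bounds for problems with small optimal loss. Our Lemma 3 adapts the constructions of [6], [9], [12]. Our Lemma 1 is a version, for several matrices, of the reduction from adaptive algorithms to Krylov methods of Chewi *et al.* [14].

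To our knowledge, no earlier result separates decaying from constant schedules over all algorithms. The new ingredients are a tensor-product population that stops acceleration from passing between clients, and a convex gate that hides one problem until another has been solved.

## 3 Federated Learning with Decaying Local Steps

### 3.1 Problem Setup

A *population* consists of functions $f_1,\dots,f_M$ on $\mathbb R^d$ with probabilities $p_i$. The objective is $F=\sum_i p_if_i$, with minimiser $x^*$ and minimum $F^*$. We write $f_i^*=\min f_i$.

**Assumption 1:** Each $f_i$ is $L$-smooth.

**Assumption 2:** Each $f_i$ is $\mu$-strongly convex, and $\kappa=L/\mu$ exceeds a sufficiently large absolute constant.

**Assumption 3:** $F^*-\sum_ip_if_i^*\le\Gamma$, where $\Gamma>0$.

**Assumption 4 (cold start):** $\|x^*\|\le D$, where $\Lambda:=\ln(\mu D^2/\Gamma)\ge2\ln\kappa$.

A random client's own minimiser has mean squared distance at most $2\Gamma/\mu$ from $x^*$, and expected error at most $\kappa\Gamma$. Assumption 4 says that the initial guarantee is much weaker than this. We study targets $0<\varepsilon\le c_0\kappa\Gamma$, for a small absolute constant $c_0$.

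A *schedule* is a sequence of positive integers $K_1,\dots,K_R$, fixed in advance. In round $r$, $N$ clients are drawn independently from $p$. Each makes up to $K_r$ sequential queries for the value and gradient of its own function. A query may be any measurable function of a random seed, everything observed in earlier rounds, and that client's earlier answers in the current round. The output $\hat x$ may depend on all observations.

The algorithm knows $L,\mu,\Gamma,D$, but not the population. It *guarantees error $\varepsilon$* if $\mathbb EF(\hat x)-F^*\le\varepsilon$ for every population satisfying the assumptions, for all $M$ and $d$. This model allows arbitrary learning rates, momentum and drift corrections. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

> **Algorithm 1: Two-phase training**
>
> **Input:** a schedule, a switching round $s$, and $x_0=0$.
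>
> 1. In rounds $r\le s$, each sampled client runs $K_r$ steps of Nesterov's method (Lemma 4) from $x_{r-1}$. The server averages the returned points $z_{K_r}$ to obtain $x_r$.
> 2. In rounds $r>s$, each sampled client returns one gradient. The server runs restarted accelerated minibatch SGD (Lemma 5) from $x_s$.

### 3.2 Runtime Model

Following [2], a schedule has runtime

$$W=\tau R+\beta T_R,\qquad T_s=\sum_{r\le s}K_r, \tag{1}$$

where $\tau>0$ is the download plus upload time and $\beta>0$ is the time of a local step.

### 3.3 Convergence Analysis

For the first $s$ rounds, let $n_j=\#\{r\le s:K_r\ge j\}$ and $Z_s=\sum_j\sqrt{n_j}$. We have $\sum_jn_j=T_s$ and $\sum_j(2j-1)n_j=\sum_{r\le s}K_r^2$. With $\bar K=\max_{r\le s}K_r$, the Cauchy–Schwarz inequality therefore gives

$$Z_s^2\le \bar K\,T_s,\qquad Z_s^2\le(1+\ln\bar K)\sum_{r\le s}K_r^2. \tag{2}$$

We use two measures of progress:

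$$P_s^+=\min\Big\{\frac{NZ_s^2}{\kappa},\frac{T_s}{\sqrt\kappa}\Big\},\qquad P_s^-=\sum_{r\le s}\min\Big\{\frac{K_r^2}{\kappa},\frac{K_r}{\sqrt\kappa}\Big\}.$$

**Theorem 1:** *Let $\kappa\ge1024$, and fix $N$, a schedule and $s\ge1$. There is a random population of $L$-smooth, $\mu$-strongly convex quadratics, all with minimum zero at a common point $x^*$ of norm $D$, with the following property. For every algorithm, with probability at least $9/10$, all queries in rounds $1,\dots,s$ and the output after round $s$ satisfy*

$$\|x-x^*\|^2\ge\tfrac12D^2\exp(-128P_s^+). \tag{3}$$

*Conversely, under Assumptions 1–4, the first phase of Algorithm 1 satisfies*

$$\mathbb E\|x_s-x^*\|^2\le D^2\exp(-cP_s^-)+2\Gamma/\mu. \tag{4}$$

**Proof:** See Appendix A.2.

**Remark 1.1: acceleration does not transfer.** Take $N=1$ and clients with a common minimiser. One round of $O(\sqrt\kappa)$ steps halves the distance to $x^*$. Rounds of $K\ll\sqrt\kappa$ steps need $\Omega(\kappa/K)$ steps in total, whatever information the server passes on.

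The remaining work is measured by

$$R_\varepsilon=\frac{\kappa\Gamma}{N\varepsilon}+\sqrt\kappa\,\ln\Big(1+\sqrt{\Gamma/\varepsilon}\Big). \tag{5}$$

**Theorem 2:** *Let Assumptions 1–4 hold, let $\varepsilon\le c_0\kappa\Gamma$, and fix a schedule.*

*(a) If some algorithm guarantees error $\varepsilon$, then there is a round $s$ with $P_s^+\ge c\Lambda$ and $R-s\ge cR_\varepsilon$.*

*(b) If there is a round $s$ with $P_s^-\ge C\Lambda$ and $R-s\ge CR_\varepsilon$, then Algorithm 1 guarantees error $\varepsilon$.*

**Proof:** See Appendix A.3.

**Remark 2.1: tightness.** If $P_s^+\ge c\Lambda$, then multiplying each $K_r$ by $O(\sqrt N\Lambda)$ makes $P_s^-\ge C\Lambda$ (Appendix A.6). For bounded $N$, Theorem 2 thus characterises every schedule, up to the logarithm $\Lambda$ in its step counts and a constant in its number of later rounds.

**Remark 2.2: order matters.** Let $2\le R\le c\sqrt\kappa$ and $K=\lceil C\sqrt\kappa\Lambda\rceil$. The schedule $(K,1,\dots,1)$ achieves error $O(\kappa\Gamma/\min\{NR,R^2\})$. With the reversed schedule, which has the same runtime, every algorithm has worst-case error $\Omega(\kappa\Gamma)$ (Appendix A.6).

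### 3.4 Optimal Values of $K_r$

Let $W^*$ be the least runtime of a schedule with which some algorithm guarantees error $\varepsilon$. Define $W^{\uparrow}$ and $W^{\rm fix}$ in the same way for non-decreasing and for constant schedules.

**Theorem 3:** *Let Assumptions 1–4 hold and let $\varepsilon\le c_0\kappa\Gamma$. For all $N,\tau,\beta$:*

*(a) The minimax runtime is*

$$W^*=\Theta\big((\tau+\beta)R_\varepsilon+\beta\sqrt\kappa\,\Lambda\big). \tag{6}$$

*It is attained by Algorithm 1 with $K_1=\lceil C\sqrt\kappa\Lambda\rceil$ and $K_r=1$ for $r>1$.*

*(b) With $\widetilde W=W^*+\beta\sqrt{\kappa\Lambda R_\varepsilon/N}$,*

$$c\,\widetilde W\le W^\uparrow\le W^{\rm fix}\le C\,\widetilde W\ln\kappa. \tag{7}$$

**Proof:** See Appendix A.4.

**Remark 3.1: size of the gain.** The ratio $\widetilde W/W^*$ is largest, up to constants, when the two terms of (6) are equal. Hence

$$\sup_\varepsilon\frac{\widetilde W}{W^*}=\Theta\Big(1+\frac{\kappa^{1/4}}{\sqrt{N(1+\tau/\beta)}}\Big).$$

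If $N(1+\tau/\beta)\ge\sqrt\kappa$, a fixed $K$ is optimal up to $O(\ln\kappa)$. If $\varepsilon\le\Gamma$, then $R_\varepsilon\ge\kappa/N$ and the ratio is $O(\sqrt\Lambda)$. The polynomial gain therefore concerns ill-conditioned problems with small cohorts and targets between $\Gamma$ and $\kappa\Gamma$.

**Remark 3.2: decaying the learning rate.** The lower bound in (7) covers every learning-rate schedule. In the regime just described, decaying the learning rate cannot replace decaying $K$.

**Remark 3.3: noise and adaptivity.** Equation (6) and the lower bound in (7) remain true for unbiased stochastic gradients of variance at most $\sigma^2\le\sqrt{L\mu}\,\Gamma$. Equation (6) also remains true if the $K_r$ may be chosen adaptively and runtime is measured in the worst case over runs (Appendix A.6).

## 4 Evaluation of Decay Schedules

We now apply the results to power laws, which include the round-based schedule of [2] at $\alpha=1/3$. This evaluation is analytical, and we report no experiments.

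**Corollary 3.1:** *Under the conditions of Theorem 3, consider $K_r=\lceil K_0r^{-\alpha}\rceil$.*

*(a) If $0\le\alpha<1/2$, then for all $K_0>0$ and $R$, any algorithm guaranteeing error $\varepsilon$ has runtime at least $c_\alpha\widetilde W$.*

*(b) If $\alpha>1$, then for suitable $K_0$ and $R$, Algorithm 1 guarantees error $\varepsilon$ in runtime at most $C_\alpha W^*$.*

*The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.*

**Proof:** See Appendix A.5.

Table 1 evaluates Theorems 2 and 3 and Corollary 3.1 in a case where $R_\varepsilon=\Theta(\sqrt\kappa)$.

*Table 1: Runtime of the best algorithm for $N=1$, $\tau=\beta=1$, $\Lambda=2\ln\kappa$ and $\varepsilon=\sqrt\kappa\,\Gamma$.*

| Schedule | Runtime |
|---|---|
| $K_r=1$ | $\Omega(\kappa\ln\kappa)$ |
| Any constant or non-decreasing schedule | $\Omega(\kappa^{3/4}\sqrt{\ln\kappa})$ |
| Cube-root decay, any $K_0$ | $\Omega(\kappa^{3/4}\sqrt{\ln\kappa})$ |
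| One long round, then $K_r=1$ | $\Theta(\kappa^{1/2}\ln\kappa)$ |

## 5 Conclusion

We determined the minimax runtime of cold-start, strongly convex cross-device FL and showed that a decaying schedule attains it. For small cohorts, moderate communication cost and intermediate accuracy, every constant or non-decreasing schedule is polynomially slower in $\kappa$. This confirms the principle proposed in [2], although the decay must be faster than their cube-root law.

Our hard instances have very large dimension and population. Our upper bounds use accelerated solvers, so we do not claim the same gain for FedAvg with plain gradient steps. Large gradient noise, and a characterisation of every individual schedule for large $N$, remain open.

## Appendix A: Proof of Theorems

### A.1 Key Lemmas

Consider a population of strongly convex quadratics $q_i(x)=\frac12x^\top A_ix-b_i^\top x+q_i(0)$ on $\mathbb R^n$, with mean $q$ and minimiser $x^*$. Let $U$ be a uniformly random orthogonal map of $\mathbb R^{n\ell}$, and view $X=U^\top x$ as an $n\times\ell$ matrix. The *lifted* population is

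$$\tilde q_i(x)=\tfrac12\operatorname{tr}(X^\top A_iX)-b_i^\top Xe_1+q_i(0),$$

with mean $\tilde q$ and minimiser $\tilde x^*$. Lifting preserves the curvature bounds, the values at zero, all minimum values and the norm of the minimiser.

**Lemma 1:** *Suppose an algorithm submits at most $Q$ successive batches of at most $N$ queries to the lifted population, with batch $t$ addressed to a single client $i_t$. Define $V_0=\{0\}$ and*

$$V_t=V_{t-1}+A_{i_t}V_{t-1}+\mathbb Rb_{i_t},$$

*and let $V$ be the last of these spaces. For every $\delta>0$ there is an $\ell$, independent of the algorithm, such that with probability at least $1-\delta$ all queries and the output satisfy*

$$\|x-\tilde x^*\|^2\ge\min_{v\in V}\|v-x^*\|^2-\delta,\qquad \tilde q(x)\ge\min_Vq-\delta.$$

**Proof:** Condition on all randomness other than $U$. List the queries of batch 1, their gradients, the queries of batch 2, and so on, as $v_1,v_2,\dots$. Treat the output as a last query. Put $X_j=U^\top v_j$ and $S_j=\operatorname{span}(X_1,\dots,X_j)$.

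Given the first $j$ pairs $(v_l,X_l)$, all function values seen so far are determined. If the next vector is a query, then $v_{j+1}$ is determined. If it is a gradient, then $X_{j+1}=A_iX-b_ie_1^\top$ is determined, where $X$ is the corresponding query. By induction and invariance of Haar measure, $U$ is conditionally uniform among the orthogonal maps consistent with the pairs.

For a query, it follows that $X_{j+1}\in S_j+\mathbb R\omega$ with $\omega$ conditionally uniform on the unit sphere of $S_j^\perp$. (If $X_{j+1}\in S_j$, draw $\omega$ afresh.) Multiply $\omega$ by an independent chi variable with $\dim S_j^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $S_j$. The result is a standard Gaussian matrix $G$, independent of the past, with $X_{j+1}\in S_j+\mathbb RG$.

After padding, we have $NQ+1$ independent Gaussian matrices. Let $\Pi$ project onto the span $Y\subset\mathbb R^\ell$ of all their rows. By symmetry, $\mathbb E\|\Pi e_1\|^2\le n(NQ+1)/\ell$.

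Left multiplication by $A_i$ keeps rows in $Y$. By induction over batches, every $X_j$ therefore has the form $ve_1^\top+E$, where $v\in V$ and the rows of $E$ lie in $Y$. If $P$ projects onto $V^\perp$, then $PX_j=PX_j\Pi$. So every query satisfies

$$\operatorname{dist}(Xe_1,V)\le\|x\|\,\|\Pi e_1\|.$$

Since $0\in V$, both claims hold automatically outside a ball whose radius depends only on the original population. Inside that ball, use $\|x-\tilde x^*\|\ge\|Xe_1-x^*\|$ and $\tilde q(x)\ge q(Xe_1)$. The claims follow by uniform continuity once $\|\Pi e_1\|$ is small. Markov's inequality gives this with probability at least $1-\delta$ for large $\ell$. ∎

The next lemma builds a chain in which the value of the $j$-th local step can be prescribed.

**Lemma 2:** *Let $\kappa\ge1024$ and $\lambda_1\ge\dots\ge\lambda_K\ge0$ with $\sum_j\lambda_j\le\frac12$. Put*

$$\gamma_j=\max\{\lambda_j,2/\sqrt\kappa\},\qquad \pi_j=\frac{32}{\kappa\gamma_j}.$$

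*There are a symmetric matrix $\mu I\preceq A\preceq LI$, a unit vector $a$ and vectors $w_0,\dots,w_K$ such that*

$$\langle w_k,a\rangle=1,\qquad\langle w_k,A^la\rangle=0\ \ (1\le l\le k),\qquad\|w_k\|^2\le\exp\Big(2\sum_{j\le k}\pi_j\Big).$$

**Proof:** The $\pi_j$ are non-decreasing and at most $\frac12$. Set $\pi_{K+1}=1$. For $j\le K+1$, put $\rho_j=\prod_{l<j}(1-\pi_l)$ and $a_j=\sqrt{\pi_j\rho_j}$. Then $\sum_{l\ge j}a_l^2=\rho_j$, so $\|a\|=1$. Define $t_{K+1}=0$ and

$$t_{j-1}=\frac{t_j+\mu a_j^2}{1-\gamma_{j-1}},\qquad v_j=\frac{e_j}{a_j}-(1-\gamma_j)\frac{e_{j+1}}{a_{j+1}},\qquad A=\mu I+\sum_{j=1}^K\frac{t_j}{\gamma_j}v_jv_j^\top .$$

Since $v_j^\top a=\gamma_j$, for $j\ge2$ we have

$$a_j(Aa)_j=\mu a_j^2+t_j-(1-\gamma_{j-1})t_{j-1}=0.$$

The matrix $A$ is tridiagonal, so $A^la\in\operatorname{span}(e_1,\dots,e_l)$ for $1\le l\le K$. Take $w_k=\rho_{k+1}^{-1}\sum_{j>k}a_je_j$. It has the stated inner products and $\|w_k\|^2=1/\rho_{k+1}$. The norm bound follows from $1-\pi\ge e^{-2\pi}$ on $[0,\frac12]$.

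It remains to show $A\preceq LI$. The numbers $y_j=t_j/(\mu\rho_{j+1})\ge1$ satisfy

$$y_K=\frac1{1-\gamma_K},\qquad y_{j-1}=\frac{(1-\pi_j)y_j+\pi_j}{1-\gamma_{j-1}}.$$

The indices with $\gamma_j=\gamma:=2/\sqrt\kappa$ form a final segment, possibly empty, on which $\pi_j=8\gamma$. There $y_j\le2$ by backward induction, since $(2-8\gamma)/(1-\gamma)\le2$. Each remaining index $j$ multiplies the bound by at most $1/(1-\lambda_j)$, and $\prod_j(1-\lambda_j)\ge\frac12$. Thus $y_j\le4$ for all $j$.

Both $a_j^2$ and $a_{j+1}^2$ are at least $\pi_j\rho_{j+1}$. Therefore

$$\frac{t_j}{\gamma_j}(v_j^\top x)^2\le\frac{8\mu}{\gamma_j\pi_j}(x_j^2+x_{j+1}^2)=\frac L4(x_j^2+x_{j+1}^2).$$

Summing gives $A\preceq(\mu+L/2)I\preceq LI$. ∎

From here on, let $L_0=L/11$, $\kappa_0=\kappa/11$ and $b=\sqrt{\Gamma/\mu}$.

**Lemma 3:** *Fix any schedule of $m\ge1$ rounds. There is a random population of non-negative, $L_0$-smooth, $\mu$-strongly convex quadratics $h_j$, with mean $h$ and minimiser $v^*$, such that $h_j(0)\le L_0b^2/2$, $\|v^*\|\le b$ and $h(v^*)\le\Gamma$. For every algorithm, with probability at least $3/8$,*

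$$h(\hat v)-h(v^*)\ge E_m:=\Gamma\max\Big\{\frac{\kappa_0}{128Nm},\ \frac1{4\sinh^2(10m/\sqrt{\kappa_0})}\Big\}.$$

**Proof:** We give one population for each term and use the one whose term is larger.

*First term.* Put $\theta=1/(32Nm)$, $p=\max\{\theta,1/\kappa_0\}$ and $\gamma=\sqrt{\theta/p}$. Let $\xi$ be a uniform random sign. On $\mathbb R$, take the function $\frac\mu2v^2$ with probability $1-p$, and the functions $\frac{L_0}2(v\mp b)^2$ with probabilities $p(1\pm\xi\gamma)/2$.

The mean has curvature $\lambda=(1-p)\mu+pL_0\le2pL_0$ and minimiser $v^*=\xi\gamma pL_0b/\lambda$, so $|v^*|\le b$. If $\gamma=1$, then $h(\xi b)\le\Gamma/2$. Otherwise $p=1/\kappa_0$ and $h(0)=\Gamma/2$.

The Hellinger affinity between the client distributions for $\xi=\pm1$ is $1-p+p\sqrt{1-\gamma^2}\ge1-\theta$. For $Nm$ draws it is at least $31/32$, so the total variation distance is at most $\sqrt{1-(31/32)^2}<1/4$. Hence $\xi\hat v\le0$ with probability at least $3/8$. On that event the error is at least

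$$\tfrac12\lambda(v^*)^2\ge\tfrac14\gamma^2pL_0b^2=\frac{\kappa_0\Gamma}{128Nm}.$$

*Second term.* Let $n=2m+1$ and $a=L_0/8$. For $v\in\mathbb R^n$, set $v_0=\nu$, a constant chosen below. Take two equally likely clients,

$$h_{\rm odd/even}(v)=\frac\mu2\|v\|^2+a\sum_{1\le j\le n,\ j\text{ odd/even}}(v_{j-1}-v_j)^2.$$

Their curvature is at most $\mu+4a\le L_0$. Lift them as in Lemma 1. In each round, run the odd clients first, with their $k$-th queries forming one batch, and then the even clients likewise. The odd client preserves $\operatorname{span}(e_1,\dots,e_k)$ for odd $k$, and the even client does so for even $k$. Thus $V\subset\operatorname{span}(e_1,\dots,e_{2m})=\{v_n=0\}$.

Define $\vartheta>0$ by $2\cosh\vartheta-2=\mu/a$. Then $\vartheta^2\le8/\kappa_0$, so $y:=\vartheta(n+\frac12)\le10m/\sqrt{\kappa_0}$. The stationarity equations show that the minimisers of $h$ on $\mathbb R^n$ and on $\{v_n=0\}$ are, respectively,

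$$v_j=\nu\frac{\cosh(y-\vartheta j)}{\cosh y},\qquad v_j=\nu\frac{\sinh(\vartheta(n-j))}{\sinh(\vartheta n)}.$$

At both points, $h=\frac a2\nu(\nu-v_1)$. Consequently $h(v^*)\le\frac a2\nu^2\sinh\vartheta\tanh y$, and

$$\min_{v_n=0}h-h(v^*)=\frac a2\nu^2\sinh\vartheta\,\big(\coth(\vartheta n)-\tanh y\big)\ge\frac{h(v^*)}{\sinh^2y}.$$

Choose $\nu$ so that $h(v^*)=\Gamma/2$. Then $\|v^*\|\le b$. Also $h(v^*)\ge\frac12\min_z\{\mu z^2+a(\nu-z)^2\}\ge\mu\nu^2/4$, so $h_j(0)\le a\nu^2\le L_0b^2/4$. Lemma 1 with a small $\delta$ completes the proof. ∎

The last two lemmas give the algorithmic guarantees.

**Lemma 4:** *Let $f$ be $L$-smooth and $\mu$-strongly convex, with any $\kappa\ge1$. From any $x$, $K$ gradient queries produce a point $z_K$ such that, for all $u$,*

$$\omega_K\|z_K-u\|^2\le\|x-u\|^2+\frac{2(\omega_K-1)}\mu\big(f(u)-\min f\big),$$

*where $\omega_K$ depends only on $K$ and $\kappa$, and $\ln\omega_K\ge c\min\{K^2/\kappa,K/\sqrt\kappa\}$.*

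**Proof:** Set $y_0=z_0=x$, $S_0=0$ and $\omega_k=1+\mu S_k$. At step $k$, let $a>0$ solve $La^2=(S_k+a)\omega_k$. Put $S_{k+1}=S_k+a$ and

$$q=\frac{S_ky_k+az_k}{S_{k+1}},\quad z_{k+1}=\frac{\omega_kz_k+a\mu q-a\nabla f(q)}{\omega_{k+1}},\quad y_{k+1}=\frac{S_ky_k+az_{k+1}}{S_{k+1}}.$$

Let $\ell(u)=f(q)+\langle\nabla f(q),u-q\rangle+\frac\mu2\|u-q\|^2\le f(u)$. The point $z_{k+1}$ minimises $a\ell(u)+\frac{\omega_k}2\|u-z_k\|^2$, which has curvature $\omega_{k+1}$. Smoothness and convexity, followed by this minimality, give

$$\begin{aligned}S_{k+1}f(y_{k+1})&\le S_kf(y_k)+a\ell(z_{k+1})+\tfrac{\omega_k}2\|z_{k+1}-z_k\|^2\\&\le S_kf(y_k)+af(u)+\tfrac{\omega_k}2\|u-z_k\|^2-\tfrac{\omega_{k+1}}2\|u-z_{k+1}\|^2.\end{aligned}$$

Summing and using $f(y_K)\ge\min f$ proves the inequality.

Next, $\sqrt{S_{k+1}}-\sqrt{S_k}\ge a/(2\sqrt{S_{k+1}})=\frac12\sqrt{\omega_k/L}$. This implies $\mu S_K\ge K^2/(4\kappa)$, which suffices for $K\le4\sqrt\kappa$. It also implies $S_{k+1}\ge(1+1/\sqrt\kappa)S_k$. Applying this from $k=\lceil2\sqrt\kappa\rceil$, where $\mu S_k\ge1$, covers larger $K$. ∎

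**Lemma 5:** *Let $\Phi$ be convex and $H$-smooth with minimiser $u$, and write $\mathcal E(x)=\Phi(x)-\Phi(u)$. Let $n,N\ge1$. Suppose that at any $x$ we can draw an estimate $\nabla\Phi(x)+\xi+e$ where, conditionally on the past, $\mathbb E\xi=0$ and*

$$\max\{\mathbb E\|\xi\|^2,\ n\,\mathbb E\|e\|^2\}\le2H(\mathcal E(x)+\Gamma)/N.$$

*If $\mathbb E\|y_0-u\|^2\le B^2$, then $n$ estimates produce $y_n$ with*

$$\mathbb E\mathcal E(y_n)\le C\Big(\frac{HB^2}{n^2}+\frac{HB^2}{Nn}+\sqrt{\frac{H\Gamma B^2}{Nn}}\Big). \tag{8}$$

*If $\Phi$ is also $(H/k)$-strongly convex, a bound $\Delta$ on the expected error is halved with $n=O\big(\sqrt k+\frac kN(1+\Gamma/\Delta)\big)$.*

**Proof:** Take $\gamma\le\min\{1,N/n\}/(27H)$, $a_t=\gamma t/4$ and $S_t=\sum_{j\le t}a_j$, so that $a_t^2\le\gamma S_t/2$. With $z_0=y_0$ and $g_t$ the estimate at $x_t$, iterate

$$x_t=\frac{S_{t-1}y_{t-1}+a_tz_{t-1}}{S_t},\qquad y_t=x_t-\gamma g_t,\qquad z_t=z_{t-1}-a_tg_t.$$

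Write $G=\nabla\Phi(x_t)$. Smoothness, convexity and expansion of the square give

$$\begin{aligned}S_t\mathcal E(y_t)&\le S_t\mathcal E(x_t)-\gamma S_t\langle G,g_t\rangle+\tfrac14\gamma S_t\|g_t\|^2,\\ S_t\mathcal E(x_t)&\le S_{t-1}\mathcal E(y_{t-1})+a_t\langle G,z_{t-1}-u\rangle,\\ \tfrac12\|z_t-u\|^2&\le\tfrac12\|z_{t-1}-u\|^2-a_t\langle g_t,z_{t-1}-u\rangle+\tfrac14\gamma S_t\|g_t\|^2.\end{aligned}$$

Let $\Psi_t=\mathbb E[S_t\mathcal E(y_t)+\frac12\|z_t-u\|^2]$ and $v_t=2H(\mathbb E\mathcal E(x_t)+\Gamma)/N$. Adding the three inequalities yields

$$\begin{aligned}\Psi_t&\le\Psi_{t-1}-a_t\mathbb E\langle e,z_{t-1}-u\rangle+\tfrac12\gamma S_t\,\mathbb E\big(\|\xi+e\|^2-\|G\|^2\big)\\&\le(1+1/n)\Psi_{t-1}+\gamma S_t\big(\tfrac94v_t-\tfrac12\mathbb E\|G\|^2\big).\end{aligned}$$

The second line uses $\mathbb E\|\xi+e\|^2\le4v_t$ and $a_t|\langle e,z\rangle|\le\|z\|^2/(2n)+na_t^2\|e\|^2/2$.

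Convexity also gives $\mathcal E(x_t)\le\mathcal E(y_t)+\gamma\langle G,g_t\rangle$, and $\mathbb E\langle G,g_t\rangle\le\frac32\mathbb E\|G\|^2+\frac12v_t$. Rearranging,

$$v_t\le\frac{4H}N(\mathbb E\mathcal E(y_t)+\Gamma)+6H\gamma\,\mathbb E\|G\|^2.$$

Since $H\gamma\le1/27$, substitution gives $\Psi_t\le(1+1/n)\Psi_{t-1}+\lambda(\Psi_t+S_t\Gamma)$, where $\lambda=9H\gamma/N\le1/(3n)$. Hence $\Psi_n\le C(B^2+n\lambda S_n\Gamma)$, and

$$\mathbb E\mathcal E(y_n)\le C\Big(\frac{B^2}{\gamma n^2}+\frac{n\gamma H\Gamma}N\Big).$$

Taking the largest allowed $\gamma\le\sqrt{NB^2/(H\Gamma n^3)}$ proves (8). For the last claim, take $B^2=2k\Delta/H$. ∎

### A.2 Proof of Theorem 1

We construct one population for each term of $P_s^+$ and use the one whose term is smaller.

*The term $NZ_s^2/\kappa$.* Apply Lemma 2 with $K=\bar K$ and $\lambda_j=\sqrt{n_j}/(2Z_s)$. Then

$$\sum_{r\le s}\sum_{j\le K_r}\pi_j=\sum_jn_j\pi_j\le\frac{64Z_s^2}\kappa.$$

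Take $M=10(Ns)^2$ equally likely clients on $(\mathbb R^{K+1})^{\otimes M}$. Let $A_i$ act as $A$ on the $i$-th factor and as the identity on the others. Put

$$x^*=D\,a^{\otimes M},\qquad q_i(x)=\tfrac12(x-x^*)^\top A_i(x-x^*),$$

and lift this population.

With probability at least $19/20$, no client is drawn twice in the first $s$ rounds. In that case let $k_i=K_r$ if client $i$ is drawn in round $r$, and $k_i=0$ if it is not drawn. Run the clients one after another, with one query per batch. By induction, $V$ lies in the span of the tensors $\bigotimes_iA^{l_i}a$ with $0\le l_i\le k_i$ and not all $l_i$ zero.

The vector $w=\bigotimes_iw_{k_i}$ is orthogonal to all these tensors, and $\langle w,x^*\rangle=D$. Thus

$$\min_{v\in V}\|v-x^*\|^2\ge\frac{D^2}{\prod_i\|w_{k_i}\|^2}\ge D^2\exp(-128NZ_s^2/\kappa).$$

*The term $T_s/\sqrt\kappa$.* Apply Lemma 2 with $K=T_s$ and all $\lambda_j=0$, so that $\pi_j=16/\sqrt\kappa$. Use the same construction with $M=1$. The $k$-th queries of a round form one batch, so there are at most $T_s$ batches. The vector $w_K$ gives $\min_{v\in V}\|v-x^*\|^2\ge D^2\exp(-32T_s/\sqrt\kappa)$.

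In both cases, Lemma 1 with a sufficiently small $\delta\le1/20$ proves (3).

For (4), apply Lemma 4 with $u=x^*$ to each sampled client, and let $d_r=\mathbb E\|x_r-x^*\|^2$. Jensen's inequality and Assumption 3 give

$$d_r-2\Gamma/\mu\le(d_{r-1}-2\Gamma/\mu)/\omega_{K_r}.$$

Iterating proves the claim. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $s\ge0$ satisfy $P_s^+\le\Lambda/6000$, and put $m=\max\{R-s,1\}$. We first show that every algorithm has, on some admissible population,

$$\mathbb EF(\hat x)-F^*\ge E_m/4. \tag{9}$$

*Construction.* Let $g_i(u)$ be the population of Theorem 1 with smoothness $L_0$ and a common minimiser $u^*$ of norm $D/\sqrt2$. If $s=0$, use the single function $\frac\mu2\|u-u^*\|^2$. Let $h_j(v)$ be an independent population from Lemma 3 for the last $m$ rounds.

Set $\Theta=2L_0b^2$ and define the gate

$$\chi(t)=\begin{cases}0,&t\le\Theta,\\(t-\Theta)^2/(2\Theta),&\Theta\le t\le2\Theta,\\t-3\Theta/2,&t\ge2\Theta.\end{cases}$$

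The clients are the pairs $(i,j)$, with product probabilities and functions

$$\begin{aligned}f_{ij}(u,v)&=g_i(u)+h_j(v)+\chi(\psi_{ij}(u,v)),\\ \psi_{ij}(u,v)&=g_i(u)+L_0\|v\|^2+L_0b^2-h_j(v).\end{aligned}$$

*Curvature.* Since $h_j$ is non-negative and $L_0$-smooth, $\|\nabla h_j(0)\|^2\le2L_0h_j(0)$. Hence $h_j(v)\le2h_j(0)+L_0\|v\|^2$, and so $\psi_{ij}\ge g_i\ge0$.

The quadratic $\psi_{ij}$ is convex and $2L_0$-smooth, so $\|\nabla\psi_{ij}\|^2\le4L_0\psi_{ij}$. Since $\chi$ is convex and non-decreasing, $f_{ij}$ is $\mu$-strongly convex. It is continuously differentiable. Along any line, at all but finitely many points, its second derivative is at most

$$L_0+2L_0\chi'+\chi''\|\nabla\psi_{ij}\|^2\le L_0+2L_0+8L_0=L.$$

*Minimiser and heterogeneity.* We have $\psi_{ij}(u^*,v^*)\le\Theta$, so $F(u^*,v^*)=h(v^*)$. Also $F(u,v)\ge h(v)$ everywhere. Thus $x^*=(u^*,v^*)$, and

$$F(u,v)-F^*\ge h(v)-h(v^*).$$

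Assumption 3 holds because $f_{ij}\ge0$ and $F^*\le\Gamma$. Assumption 4 holds because $\|x^*\|^2\le D^2/2+b^2\le D^2$.

*Early rounds reveal nothing about $h$.* Call a query *far* if $\|u-u^*\|^2\ge8\kappa_0b^2$. At a far query, $\psi_{ij}\ge g_i(u)\ge2\Theta$. The value and gradient of $f_{ij}$ then equal those of

$$2g_i(u)+L_0\|v\|^2+L_0b^2-3\Theta/2, \tag{10}$$

in which $h_j$ has cancelled.

Consider a modified run in which all queries in rounds $1,\dots,s$ are answered using (10), and later queries are answered correctly. Its first $s$ rounds are an algorithm for the population $g$ alone. Replacing $\kappa$ by $\kappa_0$ multiplies $P_s^+$ by at most 11. By Theorem 1, with probability at least $9/10$, all its early queries satisfy

$$\|u-u^*\|^2\ge\tfrac14D^2e^{-1408P_s^+}\ge\tfrac14e^{3\Lambda/4}b^2\ge\tfrac14\kappa^{3/2}b^2\ge8\kappa_0b^2.$$

On this event the modified and true runs coincide, by induction over the queries.

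The modified run is also an algorithm for the population $h$ with at most $m$ rounds, because $g$ and the early history can be treated as its random seed. Lemma 3 applies to it. So the true error is at least $E_m$ with probability at least $3/8-1/10>1/4$. Averaging over the random population gives a fixed population satisfying (9).

*Conclusion.* Take the largest $s\le R$ with $P_s^+\le\Lambda/6000$. If error $\varepsilon$ is guaranteed, (9) gives

$$m\ge\frac{\kappa_0\Gamma}{512N\varepsilon},\qquad\frac{10m}{\sqrt{\kappa_0}}\ge\operatorname{arsinh}\Big(\tfrac14\sqrt{\Gamma/\varepsilon}\Big)\ge\tfrac14\ln\Big(1+\sqrt{\Gamma/\varepsilon}\Big).$$

Hence $m\ge c'R_\varepsilon$ for an absolute constant $c'$. Moreover, $R_\varepsilon\ge\ln2\cdot\min\{\sqrt\kappa,c_0^{-1/2}\}$, so $c'R_\varepsilon\ge2$ when $c_0$ is small and $\kappa$ is large. Therefore $m=R-s\ge2$. Round $s+1$ has $P_{s+1}^+>\Lambda/6000$ and is followed by at least $c'R_\varepsilon/2$ rounds.

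**Part (b).** By (4), $\mathbb E\|x_s-x^*\|^2\le3\Gamma/\mu$. We show that $O(R_\varepsilon)$ single-step rounds suffice from any point with mean squared distance $O(\Gamma/\mu)$. Smoothness gives

$$\sum_ip_i\|\nabla f_i(x)\|^2\le2L\sum_ip_i(f_i(x)-f_i^*)\le2L(F(x)-F^*+\Gamma). \tag{11}$$

So the average of $N$ client gradients satisfies Lemma 5 with $H=L$ and $e=0$.

Put $\varepsilon'=\max\{\varepsilon,\Gamma\}$. By (8), error $\varepsilon'$ is reached in $O\big(\sqrt{\kappa\Gamma/\varepsilon'}+\kappa\Gamma/(N\varepsilon')\big)=O(R_\varepsilon)$ rounds. If $\varepsilon<\Gamma$, we then halve the error $\lceil\log_2(\Gamma/\varepsilon)\rceil$ times. The $j$-th halving takes $O(\sqrt\kappa+2^j\kappa/N)$ rounds, and these sum to $O(R_\varepsilon)$. ∎

### A.4 Proof of Theorem 3

**Lower bounds.** Take $s$ from Theorem 2(a). Then $T_R\ge R\ge cR_\varepsilon$ and $T_R\ge T_s\ge c\sqrt\kappa\Lambda$. This proves the lower bound in (6).

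If the schedule is non-decreasing, (2) gives $NK_sT_R\ge NZ_s^2\ge c\kappa\Lambda$. The later rounds give $T_R\ge(R-s)K_s\ge cR_\varepsilon K_s$. Multiplying these inequalities yields $T_R^2\ge c^2\kappa\Lambda R_\varepsilon/N$, which proves the lower bound in (7).

**Upper bound in (6).** Apply Theorem 2(b) with $s=1$.

**Upper bound in (7).** It suffices to guarantee error $\varepsilon$ in $O(R_\varepsilon)$ rounds of

$$K=\Big\lceil C\Big(1+\frac{\sqrt\kappa\Lambda}{R_\varepsilon}+\sqrt{\frac{\kappa\Lambda}{NR_\varepsilon}}\Big)\ln\kappa\Big\rceil$$

steps each. If $R_\varepsilon<\Lambda$, then $K\ge\sqrt\kappa$, and Theorem 2(b) applies with $s=\lceil R_\varepsilon\rceil$.

Otherwise put $k=\min\{(R_\varepsilon/\Lambda)^2,NR_\varepsilon/\Lambda,\kappa\}\ge1$ and $H=\mu k$. Define the Moreau envelopes

$$\phi_i(x)=\min_y\Big\{f_i(y)+\frac H2\|y-x\|^2\Big\},\qquad\Phi=\sum_ip_i\phi_i.$$

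Each $\phi_i$ is $H$-smooth and strongly convex with parameter $\mu H/(\mu+H)\ge\mu/2$. Its gradient is $H(x-y_i)$, where $y_i$ attains the minimum.

Since $f_i^*\le\phi_i\le f_i$, the envelopes satisfy Assumption 3, and

$$\Phi(x^*)-\min\Phi\le\Gamma,\qquad\Phi(0)-\min\Phi\le LD^2/2+\Gamma\le\kappa e^\Lambda\Gamma.$$

Apply Lemma 5 to $\Phi$, using $N'=\min\{N,\lceil\kappa\rceil\}$ clients per round. Error $\Gamma$ is reached after $O(\Lambda)$ halvings. Each takes $n=O(\sqrt k+k/N)$ rounds, which is both $O(R_\varepsilon/\Lambda)$ and $O(\kappa)$.

To supply the gradient estimates, each client applies Lemma 4 to its envelope subproblem, starting from $x$ and with $u=y_i$. This subproblem has condition number at most $2\kappa/k$. After $O(\sqrt{\kappa/k}\,\ln\kappa)\le K$ steps, its output $z$ satisfies

$$\|H(x-z)-\nabla\phi_i(x)\|^2\le\frac{\|\nabla\phi_i(x)\|^2}{nN'}.$$

Let $\xi$ be the sampling error of the exact envelope gradients, and let $e$ be the average of the errors above. Inequality (11), applied to the envelopes, verifies the hypothesis of Lemma 5.

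The resulting point and $x^*$ each have mean squared distance at most $4\Gamma/\mu$ from the minimiser of $\Phi$. Their mean squared distance from each other is therefore at most $16\Gamma/\mu$. The proof of Theorem 2(b) finishes in $O(R_\varepsilon)$ further rounds. ∎

### A.5 Proof of Corollary 3.1

For a non-increasing schedule, $Z_R=\sum_rK_r(\sqrt r-\sqrt{r-1})\le\sum_rK_r/\sqrt r$. For the power law, $K_r\le2K_R(R/r)^\alpha$ and $T_R\ge RK_R$. If $\alpha<1/2$, these give

$$Z_s\le Z_R\le\frac{2K_R\sqrt R}{1/2-\alpha}\le\frac{2T_R}{(1/2-\alpha)\sqrt R}.$$

Theorem 2(a) requires $NZ_s^2\ge c\kappa\Lambda$ and $R\ge cR_\varepsilon$. Hence $T_R\ge c_\alpha\sqrt{\kappa\Lambda R_\varepsilon/N}$. Together with $W\ge W^*$, this proves (a).

If $\alpha>1$, take $K_0=C\sqrt\kappa\Lambda$ and $R=1+\lceil CR_\varepsilon\rceil$. Theorem 2(b) applies with $s=1$, and $T_R\le R+K_0\alpha/(\alpha-1)$. This proves (b). ∎

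### A.6 Proofs for the Remarks

**Remark 2.1.** If $\bar K\ge\sqrt\kappa$, multiplying by $O(\Lambda)$ suffices. Otherwise $1+\ln\bar K\le\Lambda$, so (2) gives $\sum_{r\le s}K_r^2/\kappa\ge c/N$. After multiplication by $\lceil C'\sqrt N\Lambda\rceil$, this sum is at least $cC'^2\Lambda^2$. For any schedule the sum is at most $P_s^-+(P_s^-)^2$, so a large $C'$ gives the claim.

**Remark 2.2.** For the decaying schedule, use (4) and then (8) with $B^2=3\Gamma/\mu$ and $n=R-1$. The last term of (8) is $O(\Gamma+\kappa\Gamma/(NR))$, and $\Gamma\le\kappa\Gamma/R^2$. For the reversed schedule, $P_{R-1}^+\le R/\sqrt\kappa\le\Lambda/6000$. So (9) applies with $m=1$, and $E_1=\Omega(\kappa\Gamma)$.

**Remark 3.3, noise.** Exact gradients are a special case, so the lower bounds persist. In the second phase, noise adds $\sigma^2\le L\Gamma$ to (11), which changes only constants.

In the first round, let each client run the restarted method of Lemma 5 on its own function, with $(N,\Gamma)$ replaced by $(\kappa,\sigma^2/(2\mu))$. The proof of that lemma is unchanged when expectations also include the choice of client. The initial expected local error is at most $\kappa e^\Lambda\Gamma$. Each of the $O(\Lambda)$ halvings needed to reach $\Gamma$ takes $O(\sqrt\kappa+\sigma^2/(\mu\Gamma))=O(\sqrt\kappa)$ steps. The averaged model then has mean squared distance at most $8\Gamma/\mu$ from $x^*$, as the second phase requires.

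**Remark 3.3, adaptivity.** Let $R$ and $T$ be the largest numbers of rounds and of local steps over all runs. The fixed schedule $(T,\dots,T)$ of length $R$ can simulate the algorithm, so $R\ge cR_\varepsilon$. The single-client construction of Appendix A.2 depends only on the total number of batches. It gives $\varepsilon\ge c\mu D^2e^{-32T/\sqrt\kappa}$, and hence $T\ge c\sqrt\kappa\Lambda$. The worst-case runtime is at least $\max\{(\tau+\beta)R,\beta T\}$, which proves the lower bound in (6). ∎
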